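# Competing With Finite-State Channel Schedulers: A Tight $T\sqrt{\log n}/\log T$ Regret Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station (CBS) that makes no statistical assumption on the primary users is usually compared with the best fixed set of channels. On bursty channels, a scheduler that reacts to its own observations can do far better. In this paper, we ask how closely a model-free CBS can approach the best reactive scheduler in a library with $n$ states in total. For $s$ radios, $T$ time slots, semi-bandit feedback, and channel switching costs, we prove that the minimax regret is $\Theta(sT\sqrt{\log n}/\log T)$ whenever $\ln^4T\le n\le T^{\gamma/\ln\ln T}$, where $\gamma>0$ is an absolute constant. For one radio, the previous bounds were $O(\sqrt n\,T\log\log T/\log^{1/4}T)$ and $\Omega(T/\log^{3/2}T)$. Our algorithm repeatedly improves a policy by using its throughput as the standard that candidate states must beat. Our lower bound hides the best state behind a rotating throughput gap, so that the evidence gathered at different time scales cancels.**

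***Index Terms*—Cognitive radio network, multi-armed bandit, finite-state scheduler, channel switching costs, minimax regret.**

## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) assigns frequency channels to cognitive radios (CRs) without knowing when the primary users (PUs) will be active. Alipour-Fanid *et al.* [1] fitted two-state Markov chains to spectrum measurements and found that the transition probabilities drift. They therefore treated PU activity as an arbitrary sequence and measured regret against the best fixed *slate* of channels.

Dropping the model in this way also weakens the benchmark. Consider one CR and $K$ independent, slowly varying channels, each idle half of the time. A fixed channel is usable in half of the slots. The rule that stays on an idle channel and moves on from a busy one [2] succeeds in nearly a fraction $1-2^{-K}$ of them. One would like a model-free CBS to match such reactive schedulers on every sequence.

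The difficulty is that a scheduler's state depends on what it observes. Once the CBS deviates from a scheduler, it no longer knows that state. Feige, Koren, and Tennenholtz [3] proved that sublinear regret is nevertheless possible. Their guarantee, however, is trivial once the number of states $n$ exceeds $\sqrt{\log T}$, and their lower bound does not grow with $n$.

We determine the joint dependence on $n$ and $T$. Our contributions are the following.

- We give an algorithm with regret $O(sT\sqrt{\ln n}/\ln T)$ for $2\le n\le T^{\gamma/\ln\ln T}$. Compared with [3], the factor $\sqrt n$ becomes $\sqrt{\ln n}$, and the power of $\ln T$ rises from $1/4$ to $1$.
- We prove a lower bound of the same order for $\ln^4T\le n\le T$. In the common range, the minimax regret is thus known up to an absolute constant.

Section II reviews earlier work, and Section III gives the model. Sections IV and V present the two bounds. Sections VI and VII give open questions and conclusions, and the Appendix contains the proofs.

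## II. Related Work and Background

### A. Scheduling Under a Statistical Model

For identical Markov channels, the myopic policy has a round-robin structure and is optimal in important cases [2]. When the chains are unknown but fixed, one can learn to compete with the optimal policy [4], [5]. These guarantees do not cover arbitrary PU activity.

### B. Non-Stochastic Bandits

*1) Fixed Benchmarks:* With switching costs, the regret against the best fixed arm is $T^{2/3}$ up to logarithmic factors. Dekel *et al.* [6] proved the lower bound using a multiscale random walk. Gan [7] found the exact logarithmic factor, using comparisons at many scales and Fourier estimates. Slates are studied in [1], [8].

*2) Stateful Benchmarks:* Competing with finite-state machines under full feedback is classical [9]. The closest work to ours is [3], which introduced the bandit version and proved the two bounds quoted in the abstract.

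*3) Ideas That We Use:* From [3] we take the idea of guessing a state at random and following it, and the idea of encoding a policy's next action in its reward. Random time scales appear in [3], [10]. Peng and Zhang [11] improve a learner repeatedly by using it as a baseline, in a different problem. Our hard instance builds on the walk of [6], and its analysis ends with a standard Peierls counting argument. The new ingredients are the recursive trial of Section IV and the rotating gap of Section V.

## III. System Model and Problem Formulation

### A. System Model

- *Channels:* There are $K$ channels and $s\le K$ CRs. Channel $j$ offers throughput $x_j(t)\in[0,1]$ in slot $t$. These values are arbitrary and fixed in advance.
- *Feedback:* The CBS assigns distinct channels $S(t)=(S_1(t),\dots,S_s(t))$ and observes only the values $x_{S_i(t)}(t)$.
- *Switching Cost:* A CR that changes channel loses a fraction $c\in[0,1]$ of the slot. It therefore obtains $x_{S_i(t)}(t)\,(1-c\,\mathbb 1_{\{S_i(t)\ne S_i(t-1)\}})$. The first slot counts as a switch.
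- *Reference Scheduler:* The CBS is given a scheduler with $n$ states. Each state specifies a slate. The next state is a function of the current state and the $s$ observed values. A library of schedulers is represented by their disjoint union.

### B. Problem Formulation

Let $G_{\max}(T)$ be the total throughput of the scheduler from its best initial state. Let $G_\nu(T)$ be the expected total throughput of a CBS policy $\nu$. The minimax regret is

$$R^*(T,n)=\sup_{K,\ \text{scheduler}}\ \inf_\nu\ \sup_x\ \big[G_{\max}(T)-G_\nu(T)\big].$$

The policy $\nu$ may use any slates, whether or not the scheduler uses them. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## IV. Online Scheduling Against Finite-State Schedulers

### A. Restart Procedures

Group the slots into frames of length $F=\lceil T^{1/3}\rceil$. Define the *reward* of a state in a frame by following the scheduler from that state, ignoring the first slot, and dividing the throughput by $sF$. This reward does not depend on the slate used before the frame.

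We thus obtain an *environment*: a sequence of reward maps $[n]\to[0,1]$ and transition maps $[n]\to[n]$, one of each per frame. A *procedure* sees only its rewards. Between frames it may *restart*, which replaces its state by a uniformly random one. Every procedure begins with a restart, so separate runs are independent.

A *$\rho$-procedure of length $D$* is one whose expected average reward over $D$ frames is at least that of any state trajectory minus $\rho$, in every environment. A single restart followed by one frame is a $1$-procedure.

### B. Improving a Procedure

Let $\mathcal A$ be a $\rho$-procedure of length $D$, and call $D$ consecutive frames a *cell*. The reward of a cell is its average frame reward. Set

$$\lambda=\min\Big\{\sqrt{\ln n},\frac1{120\rho}\Big\},\qquad m_k=3^k\lceil\lambda\rceil,\qquad \psi(u)=1+\frac u{60}-\frac{u^2}4 .$$

Algorithm 1 ends in a candidate state and returns a score in $[-1,1]$.

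---
**Algorithm 1** Trial$(k)$, run on $m_k$ cells

1. If $k=0$, run $\mathcal A$ on each cell, restart, and return $0$. Otherwise split the cells into three windows of length $m=m_{k-1}$.
2. Run $\mathcal A$ on each cell of the first window. Let $\hat y$ be the average reward.
3. Run Trial$(k-1)$ on the second window. Let $u'$ be its score. *Accept* with probability $\psi(u')/2$, and otherwise *reject*.
4. On rejection, run Trial$(k-1)$ on the third window and return $0$.
5. On acceptance, draw $\theta\sim1+\mathrm{Exp}(1)$ and continue into the third window without restarting. After its $i$th cell, compute $X_i=\frac\lambda m\sum_{l\le i}(r_l-\hat y)$, where $r_l$ is the reward of its $l$th cell. As soon as $X_i<-\theta$, *abandon* the candidate and run $\mathcal A$ on each remaining cell.
6. Return $-1$ if some computed $X_i$ is below $-1$. Otherwise return $\min\{X_m,1\}$.

---
**Algorithm 2** Boost$(\mathcal A)$, run on $P$ cells

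**Parameters:** $J=\lceil 24C_0\ln n/(\lambda\rho)\rceil$ and $P=m_J\lceil24/\rho\rceil$, with $C_0$ the constant in (7).

1. With probability $279/280$, run $\mathcal A$ on each cell.
2. Otherwise draw $k\in\{1,\dots,J\}$ and then $o\in\{0,\dots,m_k-1\}$ uniformly. Run Trial$(k)$ on each of $P/m_k-1$ consecutive windows that start after the first $o$ cells. Run $\mathcal A$ on all other cells.

---

*Lemma 1:* Let $n\ge2$ and $0<\rho\le1$. Then Boost$(\mathcal A)$ is a $(1-\frac1{3360})\rho$-procedure of length $PD$, and $\ln P\le C(\sqrt{\ln n}/\rho+\ln n)$.

The idea is as follows. Suppose $\mathcal A$ trails the best trajectory by about $\rho$. Then each level of the trial either gains throughput or raises the average log-probability of holding that trajectory by about $\lambda\rho$. This log-probability starts at $-\ln n$. Errors in the baseline $\hat y$ cost only $O(\lambda^2)$ over all levels together, so $\lambda$ can be as large as $\sqrt{\ln n}$.

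Iterating Lemma 1 gives our first main result.

*Theorem 1:* There is an absolute constant $\gamma>0$ such that, for all $n\ge2$, $T\ge3$, $s\ge1$, and $c\in[0,1]$,

$$R^*(T,n)\le CsT\left(\frac{\sqrt{\ln n}}{\ln T}+\exp\Big(-\frac{\gamma\ln T}{\ln n}\Big)\right).$$

*Proof:* Lemma 1 and Theorem 1 are proved in the Appendix. ∎

We note two consequences. First, the regret is sublinear whenever $n=T^{o(1)}$, for any number of channels. Second, consider one CR on ON/OFF channels. The library of *all* $m$-state schedulers has $n=m(Km^2)^m$ states. The regret against all of them is therefore $O(T\sqrt{m\ln(mK)}/\ln T)$, provided $\ln n\le\gamma\ln T/\ln\ln T$.

## V. Performance Limits

*Theorem 2:* There are absolute constants $\gamma'>0$ and $T_0$ such that, for all $T\ge T_0$, $\ln^4T\le n\le T$, $s\ge1$, and $c\in[0,1/3]$,

$$R^*(T,n)\ge\gamma' sT\frac{\sqrt{\ln n}}{\ln T}.$$

*Proof:* The proof is given in the Appendix. ∎

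To see what is needed, let $L\approx\log_2T$. A bounded multiscale walk can have noise of size $\sigma\approx L^{-1/2}$ at each of $L$ scales. A constant gap $\epsilon$ then allows a log-likelihood ratio of $L\epsilon/\sigma$, which explains the exponent $3/2$ in [3].

We instead let the gap be $\epsilon$ times the cosine of a phase, and we drive the phase by the statistical evidence itself. The first-order part of the log-likelihood ratio then telescopes to $O(\epsilon L)$, and the remainder is $O(\epsilon^2L^2)$. Both are small compared with $\ln n$ when $\epsilon$ is a small multiple of $\sqrt{\ln n}/L$.

If $n\le T^{\gamma/\ln\ln T}$, the second term in Theorem 1 is at most $1/\ln T$. The two theorems therefore match.

*Corollary 1:* For $T\ge T_0$, $s\ge1$, $c\in[0,1/3]$, and $\ln^4T\le n\le T^{\gamma/\ln\ln T}$,

$$R^*(T,n)=\Theta\!\left(\frac{sT\sqrt{\ln n}}{\ln T}\right).$$

## VI. Discussion on Future Work

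- Our bounds do not match for $n<\ln^4T$ or for $n$ polynomial in $T$.
- The hard instance uses about $sn$ channels with multilevel throughputs. A fixed number of ON/OFF channels may allow a better rate.
- The constants are very large, and we report no experiments. The results describe a fundamental limit. Practical guarantees will require further structure in the schedulers or the PU activity.

## VII. Conclusion

We replaced the fixed-slate benchmark of non-stochastic CBS scheduling by an arbitrary library of finite-state schedulers. From polylogarithmically many to almost polynomially many states, the unavoidable loss per CR and per slot is of order $\sqrt{\ln n}/\ln T$, and an explicit algorithm attains it.

## Appendix

### Proof of Lemma 1

Fix an environment on $P$ cells and a reference trajectory. For the analysis, repeat the environment periodically, changing its last transition so that it sends every state to the reference's initial state. Write $\langle\cdot\rangle$ for the average over cells $t\in\mathbb Z_P$.

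Let $y(t)$ be the expected reward of $\mathcal A$ on cell $t$. The reference earns $y(t)+\rho-\delta(t)$ there, with $\delta(t)\ge0$.

Consider Trial$(k)$ started at cell $t$, with score $u$. Put $\mu_k(t)=\mathbb Eu$ and $v_k(t)=\mathbb Eu^2$. Let $z_k(t)$ be $\lambda$ times its expected excess reward over $y$, per cell. All three vanish at $k=0$.

For Trial$(k+1)$ started at $t$, write $m=m_k$ and define

$$B_i=\frac\lambda m\sum_{l=0}^{i-1}\big(y(t+2m+l)-\hat y\big),\qquad \Omega=\max_{i\le m}|B_i|,\qquad b_k(t)=\mathbb EB_m,\qquad \omega_k(t)=\mathbb E\Omega^2 .$$

Then $\langle b_k\rangle=0$ and $b_k^2\le\omega_k$. Acceptance is independent of $\hat y$, and its probability $a_k(t)$ satisfies

$$2a_k(t)-1=\tfrac1{60}\mu_k(t+m)-\tfrac14v_k(t+m),\qquad |2a_k(t)-1|\le\tfrac13\sqrt{v_k(t+m)}. \tag{1}$$

Finally, set $M=\sum_{k=1}^J\langle\mu_k\rangle$, $V=\sum_{k=1}^J\langle v_k\rangle$, and $\Lambda=\sum_{k=0}^{J-1}\langle\omega_k\rangle$.

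*Step 1: Baseline errors.* We claim that

$$\Lambda\le C\lambda^2. \tag{2}$$

Let $A_ly(t)$ be the average of $y$ over $[t,t+l)$. Take $l\le m$ and $0\le d\le3m-l$. At frequency $\alpha\in[-\pi,\pi]$, the Fourier multiplier of $y\mapsto A_ly(\cdot+d)-A_my$ has modulus at most

$$\min\{3m|\alpha|,\ 2,\ 2\pi/(l|\alpha|)\}\le3(m/l)^{1/4}\min\{m|\alpha|,(m|\alpha|)^{-1/4}\}.$$

The root mean square of this difference is thus at most $3(m/l)^{1/4}E_m$, where

$$E_m^2=\sum_{\alpha\ne0}|y_\alpha|^2\min\{m|\alpha|,(m|\alpha|)^{-1/4}\}^2$$

and the $y_\alpha$ are the Fourier coefficients of $y$. Geometric summation and Parseval's identity give $\sum_kE_{m_k}^2\le C$.

Each prefix of the third window is a union of aligned dyadic intervals of distinct lengths. There are at most $m/l$ such intervals of length $l$, and the square of a maximum is at most the sum of the squares. Also, $\hat y$ has mean $A_my(t)$ and variance at most $1/m$. Minkowski's inequality gives

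$$\frac{\sqrt{\langle\omega_k\rangle}}\lambda\le\frac1{\sqrt m}+\sum_{l=2^j\le m}\frac lm\sqrt{\frac ml}\cdot3\Big(\frac ml\Big)^{1/4}E_m\le\frac1{\sqrt m}+CE_m .$$

Squaring and summing over $k$ proves (2).

*Step 2: High scores imply high reward.* Suppose the candidate is accepted and followed for $\tau$ cells. The expected scaled excess in the third window is $\mathbb E[X_\tau-B_\tau]$.

If $X$ never falls below $-1$, then $X_\tau-B_\tau\ge u-B_m$. Otherwise $u=-1$ and $X_\tau\ge-\theta-1$, because the increments of $X$ are at most $1$ in absolute value. This event is independent of $\theta$, and $\mathbb E\theta=2$. Moreover, $B_\tau\le B_m+2\Omega\le B_m+1+\Omega^2$. In both cases, averaging over $\theta$ gives at least $u-3u^2-B_m-\Omega^2$. Since a rejection returns the score $0$,

$$3z_{k+1}(t)\ge z_k(t+m)+(1-a_k(t))\,z_k(t+2m)+e_k(t)-w_k(t), \tag{3}$$

where $e_k=\mu_{k+1}-a_kb_k$ and $w_k=3v_{k+1}+\omega_k$.

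Let $\ell_k$ and $\ell'_k$ start from zero and solve (3) with equality, with $e_k-w_k$ replaced by $e_k$ and by $w_k$, respectively. Then $z_k\ge\ell_k-\ell_k'$. Nonnegativity of $\ell'_k$ and convexity of the square give

$$3\langle\ell'_{k+1}\rangle\le2\langle\ell_k'\rangle+\langle w_k\rangle,\qquad 3\langle\ell_{k+1}^2\rangle\le2\langle\ell_k^2\rangle+\langle e_k^2\rangle .$$

Hence $\sum_{k\le J}\langle\ell_k'\rangle\le3V+\Lambda$ and $\sum_{k\le J}\langle\ell_k^2\rangle\le2(V+\Lambda)$. Next, because $\langle b_k\rangle=0$,

$$\langle\ell_{k+1}\rangle=\tfrac12\langle\ell_k\rangle+\tfrac13\langle\mu_{k+1}\rangle-\tfrac13\big\langle(a_k-\tfrac12)(\ell_k(\cdot+2m)+b_k)\big\rangle .$$

By (1) and Cauchy–Schwarz, the last terms sum to at most $(V+\Lambda)/4$ in absolute value. Also $\langle\ell_J\rangle\le\frac12+\frac12\langle\ell_J^2\rangle\le\frac12+V+\Lambda$. Summing over $k$ gives $\sum_{k\le J}\langle\ell_k\rangle\ge\frac23M-\frac32(V+\Lambda)-\frac12$, and therefore

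$$\sum_{k=1}^J\langle z_k\rangle\ge\tfrac23M-5V-5\Lambda-1. \tag{4}$$

*Step 3: Low scores let the reference accumulate probability.* Let $\mathcal E$ be the event that Trial$(k)$ ends in the reference state. Put $q_k(t)=\mathbb P(\mathcal E)$ and $\tilde q_k(t)=\mathbb E[\psi(u)\mathbb 1_{\mathcal E}]$. Then $q_0=\tilde q_0=1/n$ and $q_J\tilde q_J\le2$.

Given that Trial$(k+1)$ accepts the reference, let $p_k(t)$ be the probability that it is not abandoned. Let $\tilde p_k(t)$ be the expectation of $\psi(u)$ times the indicator of that event. Then

$$q_{k+1}(t)\ge\tfrac12\tilde q_k(t+m)\,p_k(t)+(1-a_k(t))\,q_k(t+2m).$$

The same bound holds for $\tilde q_{k+1}$ with $\tilde p_k$ in place of $p_k$, since $\psi(0)=1$. Applying the AM–GM inequality to both and multiplying gives

$$q_{k+1}(t)\tilde q_{k+1}(t)\ge\tilde q_k(t+m)\,q_k(t+2m)\cdot2(1-a_k(t))\sqrt{p_k(t)\tilde p_k(t)} .$$

By (1) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

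$$\langle\ln (2(1-a_k))\rangle\ge-\langle\mu_k\rangle/60+\langle v_k\rangle/8 .$$

Take logarithms, average over $t$, and sum over $k<J$. With $\Pi=\sum_{k<J}\langle\ln(p_k\tilde p_k)\rangle$, we obtain

$$M/60\ge V/8+\Pi/2-3\ln n-1. \tag{5}$$

*Step 4: The reference scores well.* Put $\beta=\lambda\rho\le1/120$ and $d=\lambda A_m\delta(t+2m)\ge0$. On the reference, $X_i\ge-\Omega-d$ for all $i$, and $X_m=B_m+\beta-d$. Given $\hat y$, its score is determined, and it avoids abandonment with probability at least $e^{-(\Omega+d-1)^+}$. Jensen's inequality gives $\ln(p_k\tilde p_k)\ge\mathbb EZ$, where $Z=\ln\psi(u)-2(\Omega+d-1)^+$. We claim that

$$Z\ge B_m/60+\beta/120-14(\Omega^2+d). \tag{6}$$

If $\Omega+d\le\frac12$, then $u=X_m$ and $Z\ge u/60-u^2/2$. Since $u^2/2\le\beta^2+2\Omega^2+d$, the claim follows.

If $\Omega+d>\frac12$, then $\Omega^2+d\ge\Omega+d-\frac14\ge(\Omega+d)/2$. Since $\ln\psi\ge-1$,

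$$Z-B_m/60-\beta/120\ge-3(\Omega+d)-2\ge-7(\Omega+d)\ge-14(\Omega^2+d).$$

This proves (6), and so $\Pi\ge J\lambda(\rho/120-14\langle\delta\rangle)-14\Lambda$.

*Step 5: Conclusion.* Insert (5) into (4). The terms in $V$ cancel. By (2) and $\lambda^2\le\ln n$, there is an absolute constant $C_0$ with

$$\sum_{k=1}^J\langle z_k\rangle\ge J\lambda\big(\rho/6-280\langle\delta\rangle\big)-C_0\ln n. \tag{7}$$

In line 2 of Algorithm 2, the random offset produces the cyclic average, except for one omitted window. That window accounts for at most $m_J/P\le\rho/24$. By the choice of $J$, line 2 therefore exceeds $\langle y\rangle$ by at least $\rho/12-280\langle\delta\rangle$ in expectation. The average regret of Boost$(\mathcal A)$ is at most

$$\rho-\langle\delta\rangle-\tfrac1{280}\big(\rho/12-280\langle\delta\rangle\big)=(1-\tfrac1{3360})\rho .$$

The bound on $\ln P$ follows from the definitions of $\lambda$, $J$, and $P$. ∎

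### Proof of Theorem 1

Iterate Lemma 1, starting from the trivial procedure. The values of $\rho$ decrease geometrically. For each $\epsilon\in(0,1)$ we thus obtain an $\epsilon$-procedure of length $D$ with

$$\ln D\le C\big(\sqrt{\ln n}/\epsilon+\ln n\cdot\ln(e/\epsilon)\big).$$

With this $C$, take $\gamma=1/(6C)$ and $\epsilon=6C\sqrt{\ln n}/\ln T+e^{1-\gamma\ln T/\ln n}$. If $\epsilon\ge1$, the theorem is trivial. Otherwise $D\le T^{1/3}$, and we run the procedure repeatedly. The first slots of the frames and the last incomplete run add $O(sT^{2/3})$ to the regret $sT\epsilon$. ∎

### Proof of Theorem 2

We build an instance with $2n$ states whenever $\frac13\ln^4T\le n\le T$. This suffices, since $R^*$ is nondecreasing in the number of states. Let $L=\lfloor\log_2T\rfloor$, and set all throughputs after slot $2^L$ to zero. Choose a large constant $R$, then a small constant $c_0$, and then a large $T_0$. Put

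$$\sigma=\frac1{R\sqrt L},\qquad N=\lceil R\sqrt L\rceil,\qquad \epsilon=\frac{c_0\sqrt{\ln n}}L .$$

We may assume $\epsilon/\sigma\le1/20$. We first construct $n$ random bit sequences $b_t(i)$, called *arms*. We place them on channels in Step 5.

*Step 1: Construction of the arms.* The $N$ *special* arms are indexed by $i\in\mathbb Z_N$ and have gap functions $h_i(\phi)=\epsilon\cos(2\pi(i+\phi)/N)$. The other arms are *ordinary* and have $h_i=0$.

Let $f(x)=\frac14\operatorname{sech}^2(x/2)$ be the logistic density, and let $\tau(x)=\tanh(x/2)$. A *noise pair* $(\zeta,U)\in\mathbb R\times\{\pm1\}$ has density $f(x,U)=f(x)(1+U\tau(x))/2$. Direct differentiation gives

$$\chi(x,U):=-\partial_x\ln f(x,U)=U+\tfrac32(\tau(x)-U),\qquad -1\le\partial_x^2\ln f(x,U)\le0. \tag{8}$$

Given $\zeta=x$, both $U$ and $\chi$ have mean $\tau(x)$. Also $|\chi|\le2$. Write $\mu=f\otimes f$.

The slots are the leaves of a binary tree of depth $L$, in which node $v$ has children $v0$ and $v1$. An *active* node has a level $W_v$ and a phase $\phi_v$, and arm $i$ has *value* $V_v(i)=W_v+h_i(\phi_v)$ there. The root is active, with $W=\phi=0$. Each active internal node is independently *broken* with a probability $\kappa$ specified below, and is *regular* otherwise.

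The children of a regular node are active. They receive independent noise pairs, and

$$W_{vj}=W_v+\sigma\zeta_{vj},\qquad \phi_{v0}=\phi_v+U_{v1},\qquad \phi_{v1}=\phi_v-U_{v0}.$$

Let $g_i$ be the density of the two increments $(V_{vj}(i)-V_v(i))/\sigma$ at a regular node. These increments equal $\zeta_{vj}+e_j$, where

$$e_0=\frac{h_i'(\phi_v)U_{v1}}\sigma+O\Big(\frac\epsilon{\sigma N^2}\Big),\qquad e_1=-\frac{h_i'(\phi_v)U_{v0}}\sigma+O\Big(\frac\epsilon{\sigma N^2}\Big).$$

By (8), $g_i/\mu$ at $(x_0,x_1)$ equals $1+\mathbb E\sum_j\big(e_j\chi(x_j,U_{vj})+O(e_j^2)\big)$. Here the signs are independent with means $\tau(x_j)$. The terms linear in $h_i'$ cancel. Hence, uniformly in $(x_0,x_1)$,

$$|g_i/\mu-1|\le\kappa/10,\qquad\text{where }\kappa:=C_1\epsilon/(\sigma N^2),$$

for an absolute constant $C_1$ that does not depend on $R$.

Broken nodes remove the remaining discrepancy. The function $\bar g_i=(\mu-(1-\kappa)g_i)/\kappa$ is a density with $|\bar g_i/\mu-1|\le1/10$. Translate it by $h_i(\phi_v)/\sigma$ in both coordinates, and write the result as $(1+\beta_i)\mu$. Since $|(\ln f)'|\le1$, we have $|\beta_i|\le1/4$.

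At a broken node, draw $\xi^0,\xi^1\sim\mu$ independently. Each arm $i$ independently takes *class* $1$ with probability $\frac12+\frac12(\beta_i(\xi^1)-\beta_i(\xi^0))$, and class $0$ otherwise. An arm of class $a$ gets the value $W_v+\sigma\xi^a_j$ at child $vj$. Further down, all arms receive the same increments, which are independent copies of $\sigma\zeta$. Descendants of a broken node are not active.

At each leaf $t$, draw the bits independently with means $\Phi(V_t(i))$, where $\Phi(x)=\frac12+\frac14\sin x$. At an active leaf, we call an arm's bit its class. Active leaves and broken nodes are *terminal*. The *count* of a terminal node is its number of arms of class $1$.

The vector chosen by arm $i$ at a broken node has density $(1+\beta_i)\mu$, so its increments have density $\bar g_i$. Averaging over the two kinds of node, its increments have density exactly $\mu$. Induction from the leaves gives the following property.

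**(P)** *Given that $v$ is active, and given $W_v$ and $\phi_v$, the law of one arm's bits below $v$ depends only on its value at $v$.*

All class probabilities lie in $[1/4,3/4]$. By Hoeffding's inequality, all counts lie in $[n/8,7n/8]$ except with probability at most $2Te^{-n/32}=o(1)$.

*Step 2: An auxiliary game.* A player holds an arm $I_t$ whose identity it does not see, with $I_1$ uniform. After seeing $b_t(I_t)$, it either keeps the arm or *cuts*. On cutting, it learns $\sum_ib_t(i)$. It then draws $I_{t+1}$ uniformly, either from all arms or from all other arms, as it chooses. We show that, uniformly over players and slots,

$$\mathbb P(t\text{ is active and }I_t\text{ is special})=o(1). \tag{9}$$

We may assume that the player is deterministic and cuts at the last slot. We may also assume that the root is regular, since otherwise no leaf is active.

A *junction* is a terminal node that contains a cut. The junctions split the remaining time into *segments*, possibly empty, including one before the first junction and one after the last. One arm is held throughout each segment. The segment's *label* is that arm if it is special, and the symbol $\circ$ otherwise. We also write $h_a$ for the gap function of the arm of segment $a$.

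The *skeleton* is the set of proper ancestors of junctions. Each child of a skeleton node is a skeleton node, a junction, or a *plain* node lying within one segment. For all these nodes, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the segments that enter and leave $v$. Define $u_v=W_v+\Delta_v$, where

$$\Delta_v=\tfrac12\big(h_{\mathrm{in}(v)}(\phi_v)+h_{\mathrm{out}(v)}(\phi_v)\big),$$

except that $\Delta_v=0$ at the root and at junctions.

The *record* consists of the player's observations, the junctions, and all the $u_v$. For each junction it also includes the count and the classes of all arms held or drawn there. For a broken junction it further includes $\xi^0,\xi^1$ and the increments below. We bound the probability in (9) conditionally on any record whose counts lie in $[n/8,7n/8]$.

*Step 3: The posterior of the labels.* The cuts are functions of the observations, so we may treat them as fixed when computing likelihoods. There are three kinds of factors.

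*Plain nodes.* Here $u_v$ is the value of the held arm. By (P), the factor does not depend on the labels.

*Junctions.* Here $u_v=W_v$. Changing $\phi_v$ only permutes the special arms, so the law of the count does not depend on $\phi_v$. Given the count and the current class, the later observations and classes within the junction do not depend on the labels.

What remains is a factor $F_v(i,j)$. It is the conditional probability that entering arm $i$ has its recorded class, times the conditional probability that the leaving label is $j$. Ordinary arms are exchangeable, so $F_v$ depends only on labels. It depends on special labels only through $i+\phi_v$ and $j+\phi_v$.

The leaving arm is uniform on a set of at least $n/8-1$ arms. Each class contains at least $n/8-N$ ordinary arms. Hence

$$F_v(\circ,\circ)\ge\tfrac1{10},\qquad F_v(i,\circ)\le1,\qquad F_v(i,j)\le9/n\quad\text{for special }j. \tag{10}$$

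The prior of the first label satisfies the same bounds.

*Skeleton nodes.* For a child $w$ of $v$, put $x_w=(u_w-u_v)/\sigma$ and $d_w=\Delta_w-\Delta_v$. Given the labels and signs, $\zeta_w=x_w-d_w/\sigma$ is a translate of $x_w$. Relative to the case in which all labels are $\circ$, the factor is therefore

$$\frac{f(x_w-d_w/\sigma,U_w)}{f(x_w,U_w)}\le\exp\big(d_w\,\chi(x_w,U_w)/\sigma\big), \tag{11}$$

where the inequality uses the concavity in (8). The product of all factors is to be averaged over independent signs $U_w$ with means $\tau(x_w)$.

A skeleton node $v$ *involves* the segments $\mathrm{in}(v)$, $\mathrm{out}(v0)$, and $\mathrm{out}(v)$. The nodes that involve a given segment form a path of at most $2L$ nodes. This path joins the segment's two junctions, or one junction and the root. Call two segments *adjacent* if some node involves both. Each segment has at most $4L$ neighbors, and the two segments at a junction are adjacent.

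Fix the set of segments with special labels, and call its connected components *clusters*. Different clusters affect disjoint factors. The nodes that involve one cluster $\Gamma$ form a connected subtree. Summing over the labels in $\mathbb Z_N^\Gamma$ removes the dependence on the phase at the top of that subtree. What is left depends only on the signs of the children of the subtree's nodes.

The posterior weight of the set, relative to the empty set, is thus a product of nonnegative weights $w(\Gamma)$, one per cluster. Deleting a cluster leaves the others unchanged. Therefore

$$\mathbb P(\Gamma\text{ is a cluster}\mid\text{record})\le w(\Gamma). \tag{12}$$

*Step 4: The evidence telescopes.* Fix special labels on $\Gamma$ and the label $\circ$ elsewhere. At a skeleton node $v$, let $h^{(1)},h^{(2)},h^{(3)}$ be the gaps of its three segments, in the order above, evaluated at $\phi_v$. Put

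$$d^*_{v0}=\tfrac12(h^{(2)}-h^{(3)}),\qquad d^*_{v1}=\tfrac12(h^{(2)}-h^{(1)}).$$

Then $|d_w-d_w^*|\le2\pi\epsilon/N$, with at most $4|\Gamma|$ exceptions caused by junctions and the root. At each exception the difference is $O(\epsilon)$. At most $2L|\Gamma|$ nodes involve $\Gamma$. Replacing $d_w$ by $d^*_w$ in (11) therefore changes the total exponent by $O(|\Gamma|(\epsilon/\sigma)(1+L/N))$.

Let $H_a$ be the periodic antiderivative of $h_a$ with mean zero, so that $|H_a|\le\epsilon N$. Put $Q_v=H_{\mathrm{in}(v)}(\phi_v)-H_{\mathrm{out}(v)}(\phi_v)$. Taylor's formula and the rule for the phases give

$$\begin{aligned}Q_{v0}+Q_{v1}-Q_v&=(h^{(1)}-h^{(2)})U_{v1}-(h^{(2)}-h^{(3)})U_{v0}+O(\epsilon/N)\\&=-2\big(d^*_{v0}U_{v0}+d^*_{v1}U_{v1}\big)+O(\epsilon/N).\end{aligned}$$

There is no error at nodes that do not involve $\Gamma$. Sum over the skeleton. Since $Q$ vanishes at plain nodes, only the root and the junctions remain on the left, and each segment occurs there twice. Thus, for all signs,

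$$\Big|\sum_wd_w^*U_w\Big|\le C|\Gamma|\,\epsilon\,(N+L/N).$$

By (8), the rest of the exponent is $\frac3{2\sigma}\sum_wd^*_w(\tau(x_w)-U_w)$. Reveal the signs from the root downward. Each $d_w^*$ is determined by earlier signs and is at most $\epsilon$ in absolute value. By Hoeffding's lemma, the exponential of this sum has mean at most $\exp(C|\Gamma|L\epsilon^2/\sigma^2)$.

Combine these bounds with (10), and sum over the $N^{|\Gamma|}$ labelings. For a constant $C_R$ depending only on $R$, and for $c_0$ small enough,

$$w(\Gamma)\le\Big(\frac{900N}n\,e^{C_R(\epsilon L+\epsilon^2L^2)}\Big)^{|\Gamma|}\le\big(900Nn^{-3/4}\big)^{|\Gamma|}.$$

A connected set of $k$ segments containing a given one is traced by a walk of fewer than $2k$ steps. There are thus at most $(4L)^{2k}$ such sets. By (12), any given segment is special with conditional probability at most

$$\sum_{k\ge1}\big(CL^2Nn^{-3/4}\big)^k=O(L^{-1/2}).$$

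If $t$ is active, then $I_t$ is the arm of a segment determined by the record. This proves (9).

*Step 5: Placing the arms on channels.* Use two banks of channels, each consisting of $n$ groups of $s$ channels indexed by $\mathbb Z_n$. The banks are *live* in alternate slots, and the other bank has zero throughput.

Let $\pi_1,\pi_2,\dots$ be independent uniform bijections from arms to groups. In slot $t$, each channel of live group $\pi_t(i)$ has throughput

$$\tfrac14\big(2+b_t(i)+z/n\big).$$

The $s$ *shares* $z\in\{0,\dots,n-1\}$ of the group are uniform, subject to summing to $\pi_{t+1}(i)$ modulo $n$. A state of the scheduler is a bank and a group. It plays that group, adds the shares, and moves to the indicated group of the other bank. From a suitable initial state it follows special arm $0$ throughout, switching in every slot.

We first remove the switching cost. Given a policy $\nu$, let $\nu'$ simulate it but move every CR that is not on the live bank to an unused live channel. A CR of $\nu$ that avoids a switch on a live channel saves at most $c$. It earned nothing in the preceding slot, where under $\nu'$ it earns at least $1/2$ before switching costs. Since $c\le(1-c)/2$, the throughput of $\nu$ is at most $1-c$ times the cost-free throughput of $\nu'$. For the scheduler, the factor is exactly $1-c$. It therefore suffices to treat $c=0$ and policies that stay on the live bank.

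Call a slot *pure* if the slate is a whole group. In a pure slot, let $I_t$ be that group's arm. In any other slot, let $I_t=I_{t-1}$ if slot $t-1$ was pure, and let $I_t$ be the arm of group $0$ otherwise.

A pure slot reveals only $b_t(I_t)$ and $\pi_{t+1}(I_t)$. Any other slot reveals nothing about $\pi_{t+1}$, because it misses a share of every group. The bits it reveals can be simulated from $b_t(I_t)$ and $\sum_ib_t(i)$ by sampling without replacement.

Hence a player of the auxiliary game can simulate the policy together with $(I_t)$. It cuts after each slot that is not pure, drawing from all arms. It also cuts between consecutive pure slots on different arms, drawing from the other arms. So (9) applies. A CR that is not on arm $I_t$ is on a special arm with conditional probability at most $N/(n-1)=o(1)$.

*Step 6: The regret.* Fix a slot $t$ and a CR, and let $A$ be the arm on its channel. The shares contribute equally in expectation to the policy and the scheduler. The expected regret of this CR in this slot is thus $\frac14\mathbb E[\Phi(V_t(0))-\Phi(V_t(A))]$.

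Given that $t$ is active, $\mathbb EW_t^2\le4/R^2$ and $\mathbb E(2\pi\phi_t/N)^2\le40/R^2$. Taylor's formula and the inequality $\cos x\cos y\ge1-(x^2+y^2)/2$ give

$$\mathbb E[\Phi(V_t(0))-\Phi(W_t)\mid t\text{ active}]\ge\tfrac\epsilon4\big(1-22/R^2-\epsilon/2\big).$$

By Step 5, $\mathbb E[(\Phi(V_t(A))-\Phi(W_t))\mathbb 1_{\{t\text{ active}\}}]=o(\epsilon)$.

Finally, $t$ lies below a broken node with probability at most $\kappa L\le C_1/R^2$. In that case any two values differ by at most $\sigma|\xi^1_j-\xi^0_j|$, whose mean is below $3\sigma$. This case reduces $\mathbb E[\Phi(V_t(0))-\Phi(V_t(A))]$ by at most $\kappa L\sigma\le C_1\epsilon/R^2$.

For large $R$ and $T$, we conclude that $\mathbb E[\Phi(V_t(0))-\Phi(V_t(A))]\ge\epsilon/8$. Summing over CRs and slots, every policy has expected regret at least $(1-c)s2^L\epsilon/32\ge sT\epsilon/96$. Some fixed realization of the throughputs gives at least this regret, which proves the theorem. ∎
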